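# Optimizing over the Efficient Set by Randomized Bisection of the Locally Optimal Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson's bisection algorithm maximizes a linear function over the efficient set of a multiple objective linear program with finitely many convex maximization tests. It assumes that the feasible polyhedron is compact and that the function is a linear combination of the criteria. We give a randomized algorithm which needs only the first assumption. It always stops at an exact optimum, and its expected number of tests is at most $\log_2\nu+2\log_2(1+\log_2\nu)+11$, where $\nu$ is the number of locally optimal bases. With $m$ constraints and $n$ variables this is $O(\min\{m,n\}\log(m+n))$ for all real data. The tests have polynomial size but are larger than Benson's, and we bound their number, not the time they take. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no exact algorithm working in polynomial time between calls to an NP search subroutine can improve the leading term. Under Benson's assumptions, for rational data and a totally unimodular constraint matrix, we also show that $O(mn\log^2(2mn))$ of his own tests suffice deterministically.

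**Key words.** Efficient set, multiple objective linear programming, bisection, local optima, randomized algorithm.

## 1. Introduction

Let $A$ and $C$ be real matrices of sizes $m\times n$ and $k\times n$, and let $b\in R^m$. We assume throughout that $X=\{x\in R^n\mid Ax\le b,\ x\ge0\}$ is nonempty and compact. The associated multiple objective linear program is

$$\text{VMAX: } Cx,\quad\text{subject to } x\in X .$$

DEFINITION 1.1. A point $x^0\in X$ is *efficient* when no $x\in X$ satisfies both $Cx\ge Cx^0$ and $Cx\ne Cx^0$.

Write $X_E$ for the set of efficient points. For $d\in R^n$, this paper studies the problem (PI) given by

$$\theta=\max\langle d,x\rangle,\quad\text{subject to } x\in X_E .$$

As in [5], we call it problem (PD) when $d^T$ is a linear combination of the rows of $C$, and problem (PC) when $-d^T$ is a row of $C$. Problem (PC) asks for the worst value of a criterion on the efficient set.

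Problem (PI) goes back to Philip [21], and its basic theory is due to Benson [2]. It is NP-hard [17]. Finite algorithms include those of Benson [3], [4] and of Ecker and Song [8]; Yamamoto [26] gives a survey. The expensive step in such methods is a global test for a better efficient point. The problem can also be recast as a single nonconvex program, by exact penalization [18] or with integer variables [20]. That program must then be solved to global optimality, whereas a test can end at the first point which passes it.

The work closest to ours is Benson's Bisection-Extreme Point Search Algorithm [5]. It bisects an interval containing $\theta$. Each trial value is tested through the sign of a convex maximization problem which involves a sufficiently large constant $M$. Theorem 3.1 of [5] states that this solves problem (PD) exactly in finitely many iterations. Phong and Tuyen [22] later used bisection to find approximate optima without the dependence assumption.

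The following example shows that the number of iterations in [5] cannot be bounded in terms of the dimensions and the number of local optima. All logarithms below are to base 2.

EXAMPLE 1.1. Let $0<\delta<1$, and let

$$X=\{x\in R^2\mid x\ge0,\ x_1\le2,\ x_2\le1+x_1,\ x_2\le3-\delta-x_1\}.$$

Take the criteria $x_1,-x_1,x_2$, and maximize $-x_2$ over $X_E$. The local optima are $(0,1)$ and $(2,1-\delta)$, so $\theta=-1+\delta$. Started at $(0,1)$, the algorithm of [5] tries the values $-1+2^{-j}$, $j=1,2,\dots$, and finds no better point while $2^{-j}\ge\delta$. It therefore takes at least $\lfloor\log(1/\delta)\rfloor$ iterations.

Our algorithm bisects the *set of local optima better than the incumbent*, without listing that set. Let $\nu$ be the number of locally optimal bases (Definition 2.1). For nondegenerate $X$, this is the number of locally optimal solutions in the sense of [5]. The algorithm has these properties:

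(a) it solves problem (PI), with no dependence assumption and no constant $M$;

(b) it stops at an exact extreme point optimum for every outcome of its random choices;

(c) each test asks whether a nonpositive convex function attains zero on a polyhedron, possibly unbounded, of polynomial size;

(d) the expected number of tests is at most $\log\nu+2\log(1+\log\nu)+11$;

(e) unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, this bound is optimal up to an additive $O(\log\log\nu)$, even for problem (PC), among exact algorithms that work in polynomial time between NP tests.

We know of no earlier bound for these problems that is logarithmic in the number of local optima.

Several of our tools come from complexity theory. Estimating the size of a set by hashing is due to Stockmeyer [24] and Goldwasser and Sipser [11]; see also Valiant and Vazirani [25]. Finding an extreme element by repeatedly shrinking the set of better ones is also a known idea. It can be carried out by sampling [10], [14] or by estimating ranks [12]. Krentel [16] studied the number of yes-or-no NP queries needed for optimization. Our contributions are a test which sees only locally optimal bases, a search which spends essentially one test per halving, and a matching lower bound for tests that return solutions.

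Section 2 develops the test. Section 3 presents the algorithm and proves both bounds. Section 4 gives two variants with smaller subproblems, and Section 5 concludes.

## 2. Theoretical Background

Put $p=m+n\ge2$ and $\bar A=[A\ \ I]$. Except where stated otherwise, we append slack variables to $x$ and zeros to $C$ and $d$, so that $X=\{x\in R^p\mid\bar Ax=b,\ x\ge0\}$. The symbol $e$ denotes a vector of ones.

Call $S\subseteq\{1,\dots,p\}$ *supported* when there are $\lambda\ge e$ and $u$ such that

$$\sigma^T=u^T\bar A-\lambda^TC\ge0,\qquad \sigma_i=0\quad(i\in S).$$

Every subset of a supported set is supported. The first result is a form of the classical weighting characterization of efficiency [13].

LEMMA 2.1. (a) *A set $S$ is not supported if and only if some $g\in R^p$ satisfies*

$$\bar Ag=0,\quad Cg\ge0,\quad\langle e,Cg\rangle\ge1,\quad g_i\ge0\ \ (i\notin S).$$

(b) *A point $x\in X$ is efficient if and only if $\{i\mid x_i>0\}$ is supported. In that case $x$ maximizes $\langle\lambda,C\,\cdot\,\rangle$ over $X$ for some $\lambda\ge e$.*

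*Proof.* Maximize $\langle e,Cg\rangle$ subject to the homogeneous conditions in (a). This linear program is bounded exactly when its dual is feasible, and dual feasibility says that $S$ is supported. This proves (a).

The feasible directions at $x$ are the vectors $g$ with $\bar Ag=0$ and $g_i\ge0$ whenever $x_i=0$. Hence (a) gives the first assertion of (b). The second follows from the identity $\langle\lambda,Cx'\rangle=\langle u,b\rangle-\langle\sigma,x'\rangle$ for $x'\in X$. ∎

A *basis* is a set $B$ of $m$ indices whose columns in $\bar A$ are independent. Let $x^B$ be its basic solution, and call $\langle d,x^B\rangle$ its *value*. For $j\notin B$, let $r^{B,j}$ be the solution of $\bar Ar=0$ with $r_j=1$ and $r_i=0$ for $i\notin B\cup\{j\}$. The polyhedron $X$ is *nondegenerate* when all basic variables of every feasible basis are positive.

DEFINITION 2.1. A basis $B$ is *locally optimal* when $x^B\ge0$, the set $B$ is supported, and $\langle d,r^{B,j}\rangle\le0$ for every $j\notin B$ such that $B\cup\{j\}$ is supported. The number of such bases is denoted by $\nu$.

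THEOREM 2.1. (a) *If $B$ is locally optimal, then $x^B$ is an efficient extreme point.*

(b) *Some locally optimal basis has value $\theta$.*

(c) *If $X$ is nondegenerate, then the locally optimal bases correspond one-to-one to the efficient extreme points from which no efficient edge leads to a better point.*

*Proof.* Part (a) follows from Lemma 2.1. So does part (c), because under nondegeneracy the edges at $x^B$ have the directions $r^{B,j}$, and their relative interior points have support $B\cup\{j\}$.

To prove (b), let $X(\delta)$ arise by replacing $b$ with $b+(\delta,\delta^2,\dots,\delta^m)^T$, where $\delta>0$. This set is nonempty and compact. Each basic variable of each basis becomes a nonzero polynomial in $\delta$. We may therefore fix $\delta$ so small that $X(\delta)$ is nondegenerate, every basis feasible for $X(\delta)$ is feasible for $X$, and every strict inequality between unperturbed values of bases persists after perturbation. Let $\mathcal F$ be the family of supported bases feasible for $X(\delta)$.

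Take any $x^*\in X_E$, with $\lambda$ as in Lemma 2.1(b). For each $\kappa>0$, the problem of maximizing $(\lambda^TC+\kappa d^T)x$ over $X(\delta)$ has a basis which is both primal and dual feasible. One basis $B'$ serves for a sequence of values $\kappa\to0$. Passing to the limit in the reduced costs gives $B'\in\mathcal F$. Since $B'$ is feasible for $X$, it is also optimal over $X$ for these objectives. Thus

$$\langle\lambda,Cx^{B'}\rangle+\kappa\langle d,x^{B'}\rangle\ge\langle\lambda,Cx^*\rangle+\kappa\langle d,x^*\rangle\ge\langle\lambda,Cx^{B'}\rangle+\kappa\langle d,x^*\rangle .$$

Hence $\langle d,x^{B'}\rangle\ge\langle d,x^*\rangle$. Every member of $\mathcal F$ gives an efficient point of $X$, so the largest unperturbed value in $\mathcal F$ is $\theta$.

Choose $B\in\mathcal F$ with the largest perturbed value. By the choice of $\delta$, its unperturbed value is $\theta$. Suppose that $B\cup\{j\}$ is supported and $\langle d,r^{B,j}\rangle>0$. Pivoting $j$ into $B$ in $X(\delta)$ then gives a member of $\mathcal F$ with a larger perturbed value, a contradiction. So $B$ is locally optimal. ∎

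For $t\in R$, let $\mathcal B(t)$ be the set of locally optimal bases of value greater than $t$. We identify a basis with its incidence vector in $\{0,1\}^p$. For $H\in\{0,1\}^{\ell\times p}$ and $\eta\in\{0,1\}^\ell$, the set

$$\{z\in\{0,1\}^p\mid Hz+\eta\equiv0 \pmod 2\}$$

is called a *cell of level* $\ell$. The only cell of level 0 is $\{0,1\}^p$. In a *random cell*, the entries of $H$ and $\eta$ are independent fair bits. Each vector lies in a random cell with probability $2^{-\ell}$, and these events are pairwise independent.

DEFINITION 2.2. Given $t$, a cell and an integer $s\ge1$, a *test* decides whether the cell contains at least $s$ members of $\mathcal B(t)$. If so, the test is *positive* and returns any $s$ of them. Otherwise it is *negative*.

The next result expresses a test as a convex maximization problem.

THEOREM 2.2. *For each test one can write down a polyhedron $P$, with $O(sp(p+k+\ell))$ variables and constraints, and a piecewise linear convex function $h$, with $h\le0$ on $P$, such that the test is positive if and only if $h$ has a zero in $P$. Every such zero displays $s$ bases of the required kind.*

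*Proof.* Consider the following system in binary vectors $z,\zeta\in\{0,1\}^p$ and real unknowns $x,\tau,\lambda,u,\sigma,r^j,g^j$, where $i$ and $j$ range over $1,\dots,p$:

$$\begin{aligned}
&\langle e,z\rangle=m,\quad \bar Ax=\tau b,\quad x\ge0,\quad\tau\ge1,\quad\langle d,x\rangle\ge t\tau+1,\\
&\sigma^T=u^T\bar A-\lambda^TC\ge0,\quad\lambda\ge e,\\
&\bar Ar^j=0,\quad r^j_j=1-z_j,\quad\bar Ag^j=0,\quad Cg^j\ge0,\quad\langle e,Cg^j\rangle\ge\zeta_j,\\
&z_i=0\ \Rightarrow\ x_i=0,\ \text{ and } r^j_i=0,\ g^j_i\ge0\ \text{ for all } j\ne i,\\
&z_i=1\ \Rightarrow\ \sigma_i=0,\\
&\zeta_j=0\ \Rightarrow\ \langle d,r^j\rangle\le0 .
\end{aligned}$$

We claim that $z$ extends to a solution exactly when $z\in\mathcal B(t)$.

Given a solution, put $B=\{i\mid z_i=1\}$. For $j\notin B$, the vector $r^j$ expresses column $j$ through the $m$ columns in $B$. Since $\bar A$ has rank $m$, the set $B$ is a basis and $r^j=r^{B,j}$. Moreover, $x^B=x/\tau$ is nonnegative, its value exceeds $t$, and $B$ is supported. If $j\notin B$ and $\langle d,r^j\rangle>0$, then $\zeta_j=1$, and Lemma 2.1(a) shows that $B\cup\{j\}$ is not supported. Hence $B\in\mathcal B(t)$.

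Conversely, let $B\in\mathcal B(t)$. Take $x=\tau x^B$ with $\tau$ large, and take $\lambda,u$ which show that $B$ is supported. Put $r^j=r^{B,j}$ for $j\notin B$, and $r^j=0$ otherwise. If $\langle d,r^j\rangle>0$, put $\zeta_j=1$ and obtain $g^j$ from Lemma 2.1(a) with $S=B\cup\{j\}$. Otherwise put $\zeta_j=0$ and $g^j=0$. This proves the claim.

Now take $s$ copies of the system. To make their bases distinct, require $\sum_i2^iz_i$ to increase by at least 1 from each copy to the next. To place them in the cell, equate each entry of $Hz+\eta$, in each copy, to twice a sum of $p$ new binary variables.

Every implication splits into implications of the form $\xi=0\Rightarrow a\le0$, where $a$ is a linear form and $\xi$ is a binary variable or its complement. Replace each of these by a new variable $v$, with $v\ge0$ and $v\ge a$, and record the term $\min\{v,1-\xi\}$. Relax each binary variable $\xi$ to $[0,1]$, and record the term $\min\{\xi,1-\xi\}$. Let $P$ be the resulting polyhedron, and let $-h$ be the sum of the recorded terms.

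Each term is concave and is nonnegative on $P$. A zero of $h$ in $P$ satisfies all the implications and integrality conditions. Conversely, a solution of the original system gives a zero when each $v$ is set to $\max\{0,a\}$. ∎

## 3. The Randomized Bisection Algorithm

The algorithm keeps a threshold $t$, which equals the value of the incumbent $x^{\mathrm{INC}}$ once one exists. Put

$$R=|\mathcal B(t)|,\qquad\varepsilon=\frac1{4p},\qquad N=3200p^4 .$$

The number $R$ is unknown to the algorithm. The following procedure is designed either to show that $R$ is not much larger than a given real number $Q>0$, or to reduce $R$ by nearly $Q$.

**Procedure Probe$(Q)$**

*Step 1.* Let $\ell\ge0$ be the least integer with $\mu=Q/2^\ell\le2N$. Set $s=\lceil\mu\rceil$.

*Step 2.* Draw a new random cell of level $\ell$, and perform the test for $t$, this cell and $s$.

*Step 3.* If the test is positive, let $B$ be a returned basis of largest value, and set $x^{\mathrm{INC}}=x^B$ and $t=\langle d,x^B\rangle$. Report whether the test was positive.

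Let $R$ and $R'$ be the sizes of $\mathcal B(t)$ before and after a probe. Call a negative probe *accurate* if $R<(1+\varepsilon)Q$. Call a positive probe *accurate* if $R'<R-(1-\varepsilon)Q$.

LEMMA 3.1. *Given everything that has happened before it, a probe is accurate with probability at least $1-1/(40p^2)$, whichever bases the test returns.*

*Proof.* Suppose that $\ell=0$. A negative answer gives $R\le s-1<Q$, and a positive answer gives $R'\le R-s\le R-Q$. So the probe is accurate.

Now let $\ell\ge1$, so that $\mu>N$. By pairwise independence, the number of members of a fixed set that lie in the cell has variance at most its mean.

Let $S$ consist of the $\min\{R,\lfloor(1-\varepsilon)Q\rfloor\}$ members of $\mathcal B(t)$ of lowest value, with ties broken in a fixed way. The expected number of members of $S$ in the cell is at most $(1-\varepsilon)\mu$. By Chebyshev's inequality, the cell contains $s$ or more of them with probability at most $1/(\varepsilon^2\mu)$. Outside this event, a positive test must return a basis not in $S$. Then $|S|=\lfloor(1-\varepsilon)Q\rfloor$, and that basis and all of $S$ leave $\mathcal B(t)$. Hence $R'<R-(1-\varepsilon)Q$.

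Finally, suppose that $R\ge(1+\varepsilon)Q$. The number of members of $\mathcal B(t)$ in the cell has mean $\mu'\ge(1+\varepsilon)\mu$. A negative answer means that this number is below $\mu$, which is a deviation of at least $\varepsilon\mu'/2$. This has probability at most $4/(\varepsilon^2\mu)$.

The two error probabilities add up to at most $5/(\varepsilon^2N)=1/(40p^2)$. ∎

The algorithm can now be stated. Steps 2 and 3 estimate $\log R$ by the doubling search of Bentley and Yao [6]. Step 4 is the bisection.

**Randomized Bisection Algorithm for Problem (PI)**

*Initialization Step.* Set $t=-1+\min\{\langle d,x\rangle\mid x\in X\}$.

*Step 1.* Call Probe$(1)$. If it is negative, STOP: $x^{\mathrm{INC}}$ is optimal.

*Step 2.* Set $\alpha=0$ and $\beta=1$. While $\beta<p$ and Probe$(2^\beta)$ is positive, set $\alpha=\beta$ and then $\beta=\min\{2\beta,p\}$. No probe is made when $\beta=p$.

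*Step 3.* While $\beta>\alpha+1$, put $\gamma=\lfloor(\alpha+\beta)/2\rfloor$ and call Probe$(2^\gamma)$. Set $\alpha=\gamma$ if it is positive, and $\beta=\gamma$ otherwise.

*Step 4.* Set $U=2^{\beta+1}$. While $U>1$, call Probe$(U/2)$ and replace $U$ by $(1+\varepsilon)U/2$. Then return to Step 1.

Apart from the tests and the initial linear program, each probe needs polynomially many arithmetic operations. Our main result is the following.

THEOREM 3.1. *Let $A,b,C,d$ be any real data for which $X$ is nonempty and compact. For every outcome of its random choices, the algorithm stops after finitely many tests at an extreme point which is an exact, globally optimal solution of problem (PI). The expected number of tests is at most*

$$\log\nu+2\log(1+\log\nu)+11 .$$

*In particular, it is $O(\min\{m,n\}\log(m+n))$.*

*Proof.* Probe$(1)$ uses level 0, so it is positive exactly when $R>0$. Initially $R=\nu\ge1$, so the first probe produces an incumbent. When the algorithm stops, $R=0$, and the incumbent is optimal by Theorem 2.1.

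Call a complete execution of Steps 1–4 a *pass*. The number $R$ never increases, and Step 1 decreases it in every pass. Hence there are at most $\nu$ passes.

We next bound the length of a pass. Since $\log(1+\varepsilon)\le1/(2p)$, $\beta\le p$ and $p\ge2$, the number of probes in Step 4 is

$$\left\lceil\frac{\beta+1}{1-\log(1+\varepsilon)}\right\rceil\le(\beta+1)\Bigl(1+\frac1p\Bigr)+1\le\beta+\frac72. \tag{1}$$

Steps 2 and 3 probe distinct exponents from $\{1,\dots,p-1\}$. A pass therefore has at most $2p+3\le4p$ probes. This proves finiteness. By Lemma 3.1, it also shows that each pass, given the past, contains an inaccurate probe with probability at most $1/(10p)$.

Consider a pass in which all probes are accurate. After Step 3, either $\beta=p$ or Probe$(2^\beta)$ was negative. Since $\nu<2^p$, in both cases $R<U$ at the start of Step 4. This inequality is preserved by the loop. Indeed, a negative probe gives $R<(1+\varepsilon)U/2$, and a positive probe gives

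$$R'<U-(1-\varepsilon)U/2=(1+\varepsilon)U/2 .$$

The pass thus ends with $R=0$, and the next probe stops the algorithm.

To count the probes in this pass, put $\Lambda=1+\log\nu$. An accurate positive Probe$(2^j)$ implies $\nu>(1-\varepsilon)2^j$, and hence $j<\Lambda$. So Step 2 makes at most $2+\log\Lambda$ probes. Step 3 starts with $\beta-\alpha\le\max\{\alpha,1\}\le\Lambda$, and makes at most $1+\log\Lambda$ probes. It ends with $\beta=\alpha+1<\log\nu+2$. By (1), Step 4 makes at most $\log\nu+11/2$ probes. Including Step 1 and the final probe, the total is at most

$$\log\nu+2\log\Lambda+21/2 .$$

Every other pass contains an inaccurate probe. The expected number of such passes is at most $\sum_{i\ge1}(10p)^{-i}=1/(10p-1)$. They contribute at most $4p/(10p-1)<1/2$ probes in expectation, which gives the stated bound. The last assertion follows from $\nu\le\binom pm\le p^{\min\{m,n\}}$. ∎

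We now show that a different choice of tests cannot improve the leading term. This requires hard instances with few local optima. All formulas below are in conjunctive normal form, with no variable repeated in a clause. The *index* of a list $\phi_1,\dots,\phi_K$ is the largest $i$ for which $\phi_i$ is satisfiable, or 0 if there is none.

LEMMA 3.2. *Given formulas $\phi_1,\dots,\phi_K$, each with at most one satisfying assignment, one can construct in polynomial time a rational, nondegenerate instance of problem (PC) with $\nu\le K+1$. The index of the list is obtained from the optimal value by rounding and subtracting from a known integer.*

*Proof.* Give the formulas disjoint sets of variables, and add selector variables $\xi_1,\dots,\xi_K$. Let $\Phi$ consist of the clauses

- $\neg\xi_i\vee c$, for each clause $c$ of $\phi_i$;
- $\xi_i\vee\neg\chi$, for each variable $\chi$ of $\phi_i$;
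- $\neg\xi_i\vee\neg\xi_j$, for $i\ne j$.

The satisfying assignments of $\Phi$ are the zero vector and one further assignment for each satisfiable $\phi_i$. Suppose that $\Phi$ has $r$ variables, with the selectors first, and put $a=(1,2,\dots,K,0,\dots,0)\in R^r$. The index is the maximum of $\langle a,z\rangle$ over the satisfying assignments $z$.

For a clause $c$ of $\Phi$, let $L_c(y)$ be the sum of its literals, read as $y_i$ or $1-y_i$. Without slack variables, define $X$ as the set of nonnegative $(y,w,v)\in R^r\times R^r\times R$ satisfying

$$\begin{aligned}
&L_c(y)\ge\tfrac12-\delta_c &&(c\in\Phi),\\
&w_i\le y_i+\delta_i',\qquad w_i\le1+\delta_i-y_i &&(i=1,\dots,r),\\
&v\le2r^2+1+\delta'+\langle e,y\rangle,\\
&v\le2r^2+\delta''+60r^2\langle e,w\rangle-\langle a,y\rangle .
\end{aligned}$$

The perturbations are the successive powers $\delta,\delta^2,\dots$ of a rational number $\delta\in(0,1/(200r^3)]$. Each basic variable is a nonzero polynomial in $\delta$ whose coefficients have polynomial length. By the usual lower bound on nonzero roots, a $\delta$ of polynomial length can be chosen which makes $X$ nondegenerate. The set $X$ is compact and contains the origin.

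The criteria are $y_i,-y_i,w_i$, for $i=1,\dots,r$, and $v$. The problem is to minimize $v$ over $X_E$.

Let $Y$ be the set of $y$ which satisfy the clause inequalities and $0\le y_i\le1+\delta_i$ for all $i$. For $y\in Y$, put

$$\omega_i(y)=\min\{y_i+\delta_i',\,1+\delta_i-y_i\}.$$

Let $f_1(y)$ and $f_2(y)$ be the two upper bounds on $v$, evaluated at $w=\omega(y)$, and put $f=\min\{f_1,f_2\}$. Since $\langle a,y\rangle\le2r^2$, we have $f\ge0$. Points with different $y$ cannot dominate one another, and for fixed $y$ the greatest feasible $(w,v)$ is $(\omega(y),f(y))$. Therefore

$$X_E=\{(y,\omega(y),f(y))\mid y\in Y\}.$$

Take the extreme point given by a locally optimal basis. By Theorem 2.1(c), it minimizes $v$ on every efficient face containing it. By Lemma 2.1(b), $X_E$ is a finite union of faces. So the component $y$ of this point is a local minimizer of $f$ on $Y$.

If $f(y)=f_1(y)$, then $y$ is a local minimizer of the affine function $f_1\ge f$. Since $0\in Y$, this forces $y=0$.

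Otherwise $f_2(y)<f_1(y)$, which gives

$$60r^2\langle e,\omega(y)\rangle<2+2r+2r^2\le6r^2 .$$

Put $z_i=0$ if $\omega_i(y)=y_i+\delta_i'$, and $z_i=1$ otherwise. Then $\|y-z\|_1\le1/10+r\delta\le1/5$. Hence $L_c(z)>0$ for every clause, so $z$ satisfies $\Phi$. In turn, $L_c(y)\ge4/5$, so no clause inequality is tight at $y$. Near $y$, the function $f=f_2$ is affine. It is strictly increasing in $y_i$ when $z_i=0$, and strictly decreasing in $y_i$ when $z_i=1$. Local minimality now gives $y=\bar y(z)$, where $\bar y_i(z)=(1+\delta_i)z_i$.

In both cases $y=\bar y(z)$ for a satisfying assignment $z$. Thus $\nu\le K+1$.

Conversely, every satisfying assignment $z$ has $\bar y(z)\in Y$ and

$$\bigl|f_2(\bar y(z))-(2r^2-\langle a,z\rangle)\bigr|\le62r^3\delta<\tfrac12 .$$

In particular, $f=f_2$ at this point. By Theorem 2.1(b), the integer nearest to the minimum of $v$ over $X_E$ is $2r^2$ minus the index. ∎

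DEFINITION 3.1. A possibly randomized algorithm for rational data is *admissible* when it calls a subroutine for a fixed NP search problem, takes time polynomial in the input length before, between and after the calls, and outputs an optimal solution whenever it stops. The subroutine returns a witness if one exists, and otherwise reports that there is none. Its choice of witness may depend on everything that has happened so far.

Our algorithm is admissible, since Definition 2.1 can be checked by linear programming. Asking for an efficient extreme point of value greater than $t$, as in [5], is also an NP search problem.

The next proof adapts the hard-or-easy method of Kadin [15] and the sampling of constant-round games in the spirit of Babai and Moran [1]. Black-box lower bounds for subroutines that return witnesses appear in [7], for approximate counting.

THEOREM 3.2. *Let $q\ge1$ be an integer, and put $K=(q+1)2^{q+2}$. Suppose that an admissible algorithm makes at most $q$ calls in expectation, for every behavior of its subroutine, on all nondegenerate instances of problem (PC) with $\nu\le K+1$. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

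*Proof.* Fix a length $L$. Among the formulas of length at most $L$, let $\mathcal U_0$ be the set of unsatisfiable ones and $\mathcal U_1$ the set of uniquely satisfiable ones. We shall construct a nondeterministic polynomial-time procedure, with polynomial advice, which accepts all of $\mathcal U_0$ and none of $\mathcal U_1$.

*A game.* Given $K$ formulas from $\mathcal U_0\cup\mathcal U_1$, run the algorithm on the instance of Lemma 3.2 with public coins. A player answers its calls. The player may always answer negatively, but a positive answer must include a valid witness. A positive answer to call $j$ earns $2^{q-j+1}$. The game ends when the algorithm stops, exceeds its time bound, or attempts call $q+1$.

Let $V$ be the largest expected payoff. Let $V_i$ be the largest expected payoff when there is also a bonus of 1 if the algorithm stops with an output indicating index $i$. All payoffs lie in $[0,2^{q+1}]$.

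The reward at any call exceeds all later rewards and the bonus together. Each game therefore has an optimal strategy which answers positively whenever possible. Such a strategy behaves as a correct subroutine. Under it the output is never wrong, and by Markov's inequality the algorithm stops within $q$ calls with probability at least $\gamma=1/(q+1)$. Consequently,

$$V_i\ge V+\gamma\ \text{ if the index is } i,\qquad V_i=V\ \text{ otherwise.}\tag{2}$$

*Separating $\mathcal U_0$ from $\mathcal U_1$.* A *context* $\kappa$ consists of a number $i\in\{0,\dots,K-1\}$, formulas $\phi_1,\dots,\phi_i\in\mathcal U_1$, and formulas $\phi_{i+2},\dots,\phi_K\in\mathcal U_0$. Let $G_\kappa(\phi)$ be the value $V_i$ when $\phi$ fills position $i+1$.

Let $D_0$ and $D_1$ be any distributions on $\mathcal U_0$ and $\mathcal U_1$. Let $v_i$ be the mean of $V$ when the formulas are drawn independently, the first $i$ from $D_1$ and the rest from $D_0$. Such a list has index $i$. Draw a context by choosing $i$ uniformly and its formulas from $D_1$ and $D_0$. By (2),

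$$\mathbb E_{\kappa,\,\phi\sim D_0}G_\kappa(\phi)-\mathbb E_{\kappa,\,\phi\sim D_1}G_\kappa(\phi)\ge\frac1K\sum_{i=0}^{K-1}(v_i+\gamma-v_{i+1})\ge\gamma-\frac{2^{q+1}}K=\frac\gamma2 .$$

Apply the minimax theorem to the finite matrix with entries $G_\kappa(\phi)-G_\kappa(\phi')$, where $(\phi,\phi')\in\mathcal U_0\times\mathcal U_1$. A mixed strategy on pairs matters only through its two marginals. Hence there is one distribution on contexts for which $G=\mathbb E_\kappa G_\kappa$ satisfies

$$G(\phi)\ge G(\phi')+\gamma/2\qquad(\phi\in\mathcal U_0,\ \phi'\in\mathcal U_1).\tag{3}$$

*Removing chance.* The number $G(\phi)$ is the value of a game with at most $q+2$ chance stages, namely the context and $q+1$ blocks of coins. A position in this game, including $\phi$, has a description of length polynomial in $L$.

By Hoeffding's inequality and a union bound, each stage has a list of polynomially many outcomes with the following property. At every position of that stage, the average of the continuation values over the list is within $\gamma/(10(q+2))$ of their expectation. Restrict chance to these lists. By backward induction, the value of the game changes by at most $\gamma/10$.

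Since $q$ is fixed, a strategy in the restricted game is a table of polynomial size, and its payoff can be computed in polynomial time. By (3), some multiple of $\gamma/10$ separates the restricted values on $\mathcal U_0$ from those on $\mathcal U_1$. With the lists and this threshold as advice, guessing a strategy that reaches the threshold is the required procedure.

*General formulas.* Valiant and Vazirani [25] give a randomized polynomial-time map which preserves unsatisfiability and sends a satisfiable formula to a uniquely satisfiable one with at least inverse polynomial probability. By a union bound, polynomially many coin strings can be fixed so that every satisfiable formula of a given length has at least one uniquely satisfiable image. Add these strings to the advice, and accept a formula when the above procedure accepts all its images. Exactly the unsatisfiable formulas are accepted. ∎

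The inclusion $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ would collapse the polynomial hierarchy [27].

COROLLARY 3.1. *Assume that $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, and let $\nu_0\ge2$. On nondegenerate instances of problem (PC) with $\nu\le\nu_0$, and with no restriction on $m,n,k$, every admissible algorithm makes more than $\log\nu_0-\log\log\nu_0-4$ expected calls in the worst case.*

*Proof.* Put $q=\lfloor\log\nu_0-\log\log\nu_0\rfloor-3$. If $q\le0$, the stated bound is negative. Otherwise $(q+1)2^{q+2}+1\le\nu_0/2+1\le\nu_0$, and Theorem 3.2 applies. ∎

## 4. Implementation Issues

Theorem 3.1 obtains its leading coefficient by asking for up to $O(p^4)$ bases in one test. This section gives two ways of using smaller subproblems.

The first asks for one basis at a time. Initialize $t$ as before, set $\ell=0$, and repeat the following step.

**Single-Basis Step.** Perform a test with $s=1$ and a new random cell of level $\ell$. If it is positive, update $x^{\mathrm{INC}}$ and $t$, and increase $\ell$ by 1. If it is negative and $\ell>0$, decrease $\ell$ by 1. If it is negative and $\ell=0$, STOP.

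THEOREM 4.1. *Under the assumptions of Theorem 3.1, this variant always solves problem (PI) exactly within $2\nu+1$ tests. Its expected number of tests is $O(1+\log\nu)$.*

*Proof.* At most $\nu$ tests are positive, and the negative tests outnumber the positive ones by at most one. The variant stops only when $R=0$. This proves the first assertion.

Let $\rho=\lceil\log(R+1)\rceil$, $j=\ell-\rho$ and $\mu=R/2^\ell$. If $R\ge1$, then $2^{-j-1}\le\mu<2^{-j}$. By the first and second moment inequalities, a test is positive with probability between $\mu/(1+\mu)$ and $\mu$. This probability is at most $1/4$ when $j\ge2$. For $R\ge1$, it is at least $1/3$, $1/2$ and $2/3$ when $j=0$, $j=-1$ and $j\le-2$, respectively. Define

$$\psi(j)=2(j-1)\ \ (j\ge1),\qquad\psi(0)=13,\qquad\psi(j)=15-3j\ \ (j\le-1),$$

and put $\Psi=152\rho+\psi(j)\ge0$.

Consider any state in which $R\ge1$ or $\ell\ge2$. We account first for the change in $\ell$, and then for the change in $\rho$. If $j\ne1$, the probabilities above show that the change in $\ell$ lowers $\psi$ by at least 1 in expectation. If $j=1$, it raises $\psi$ by at most 13. Each unit decrease in $\rho$ raises $\psi$ by at most 2, and so lowers $\Psi$ by at least 150.

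When $j=1$, we have $R\ge1$ and $1/4\le\mu<1/2$. Consider the event that the cell contains exactly one member of $\mathcal B(t)$, and that this member is among the best $\lceil R/2\rceil$. By pairwise independence, its probability is at least $\mu(1-\mu)/2\ge3/32$. On this event $R'\le\lfloor R/2\rfloor$, so $\rho$ decreases.

Since $13-150\cdot3/32<-1$, the expected change in $\Psi$ is at most $-1$ in every state considered. Initially $\Psi=155\rho+15=O(1+\log\nu)$. Once $R=0$ and $\ell\le1$, at most two tests remain. ∎

The second variant is deterministic and keeps Benson's subproblem unchanged. We use the following fact from [5, Theorems 2.2–2.4 and Corollary 2.1]. For problem (PD), with a sufficiently large constant $M$ and any $t\ge\min_{x\in X}\langle d,x\rangle$, a certain convex function $h_t$ is positive somewhere on $X$ exactly when $\theta>t$. From a point where it is positive, two linear programs produce an efficient extreme point of value greater than $t$. We call this operation *Benson's test*.

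The proof below combines the decomposition of Frank and Tardos [9] with a form of a lemma of Goemans (see [23]).

THEOREM 4.2. *Consider problem (PD) with rational data and a valid constant $M$ as in* [5]. *Suppose that $A$ is integral and that its subdeterminants have absolute value at most a given integer $\Delta\ge1$. Then an exact optimum can be found deterministically with*

$$O\bigl(mn\log^2(2mn\Delta)\log(2\Delta)\bigr)$$

*of Benson's tests and polynomial additional time.*

*Proof.* Let $D=mn$ and $E=2D\Delta^2$, and let $\omega\in R^D$ list the products $b_id_j$. A *gap* is a positive difference between the values of two extreme points. By Cramer's rule, every gap has the form

$$\langle\omega,g\rangle/\delta,\qquad g\text{ integral},\quad\|g\|_\infty\le2\Delta^2,\quad1\le\delta\le\Delta^2.\tag{4}$$

If $\omega=0$, there are no gaps and every efficient point is optimal. So assume that $\omega\ne0$.

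We first locate the possible sizes of gaps. Simultaneous approximation [19, Proposition 1.39] finds, in polynomial time, an integer $1\le q\le2^{D^2}(2E)^D$ and an integral vector $v$ such that

$$\bigl\|\,q\omega/\|\omega\|_\infty-v\,\bigr\|_\infty\le1/(2E).$$

Put $\omega'=\omega-(\|\omega\|_\infty/q)v$. This vector vanishes wherever $\omega$ vanishes or has an entry of largest modulus. Let $g$ be as in (4), so that $\|g\|_1\le E$. If $\langle v,g\rangle=0$, then $\langle\omega,g\rangle=\langle\omega',g\rangle$. Otherwise,

$$\|\omega\|_\infty/(2q)\le|\langle\omega,g\rangle|\le E\|\omega\|_\infty .$$

Repeat this with $\omega'$ until the zero vector is reached. There are at most $D$ rounds. Each round reduces the norm and multiplies the common denominator by at most $q$, so all lengths remain polynomial.

We obtain at most $D$ intervals which together contain all gaps, each with endpoint ratio at most $2^{D^2}(2E)^{D+1}\Delta^2$. Let $\Gamma$ be the set of integers $\gamma$ for which $(2^\gamma,2^{\gamma+1}]$ meets one of these intervals. Its size is polynomial in $D$ and $\log(2\Delta)$.

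Start from an extreme point which maximizes $\langle e,Cx\rangle$, and let $L$ denote the value of the incumbent. In each phase, use binary search over $\Gamma$ to find the largest $\gamma\in\Gamma$ with $\theta>L+2^\gamma$. This takes $O(\log(2D\Delta))$ tests. If there is no such $\gamma$, then $L=\theta$. Otherwise $\theta-L\le2^{\gamma+1}$. Taking the point returned for the threshold $L+2^\gamma$ as the new incumbent therefore reduces $\theta-L$ by at least one half.

It remains to count the phases. From the successive positive gaps $\theta-L$, retain every $\lceil\log(2\Delta^2)\rceil$-th one. By (4), their numerators $\langle\omega,g^1\rangle,\dots,\langle\omega,g^T\rangle$ are positive, and each is at most half the preceding one. Their subset sums are distinct, and hence so are the subset sums of $g^1,\dots,g^T$. It follows that

$$2^T\le(4\Delta^2T+1)^D,$$

so that $T=O(D\log(2D\Delta))$. There are thus $O(D\log(2D\Delta)\log(2\Delta))$ phases, and the bound follows. ∎

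This bound does not depend on $b$, $C$ or $d$. For totally unimodular matrices, such as those of transportation and network flow problems, it is $O(mn\log^2(2mn))$.

## 5. Concluding Remarks

For a compact feasible polyhedron, the finite convergence theorem of [5] can be replaced by an explicit bound which holds for every linear objective and all real data. An exact optimum is found with $\log\nu+O(\log\log\nu)$ tests in expectation. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, the leading term is the best possible for admissible algorithms.

These results do not give polynomial running time, since the tests remain NP-hard, and we make no claim about computational performance. We do not know whether a deterministic algorithm, with polynomial work between tests, can achieve a number of tests polynomial in $m$ and $n$ for every constraint matrix.
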